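\documentclass{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Hd}{\mathsf{Hd}}
\newcommand{\inj}{\mathsf{in}}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\core}{\mathsf{core}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Fin}{\mathcal F}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Aut}{\mathcal A}
\newcommand{\sem}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A Coinductive Approach to Proof Search\\ in First-Order Intuitionistic Logic}
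\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The locally correct, possibly infinite outcomes of a proof search form a solution space, which can be written as one coinductive lambda-term with sums. Esp\'irito Santo, Matthes and Pinto proved that in intuitionistic implicational logic this space is always denoted by a finite term with greatest fixed points, and they later treated the other propositional connectives. We carry the theorem over to first-order intuitionistic logic with all connectives and both quantifiers. Their operation of decontraction becomes an inverse image along maps that identify eigenvariables as well as hypotheses, and this yields a typed finitary calculus. The main result determines exactly which solution spaces the calculus represents: those for which the search, restarted after each step from the core of the current sequent, meets finitely many cores and finitely many alternatives. The representation is then computable, and it shows whether there are proofs and whether there are finitely many. The condition is undecidable, but it holds on a decidable class of stratified sequents. This class contains Mints' positive fragment and, over function-free signatures, the one-variable fragment and the positive fragment extended with Horn clauses. For positive sequents of size $n$ and fixed quantifier depth $d$, the worst-case number of cores is a tower of $d+1$ exponentials topped by $\Theta(n)$. The lower bound applies to every tree automaton that recognizes the skeletons of the proofs.
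\end{abstract}

\section{Introduction}\label{sec:intro}

A search for proofs produces more than a verdict on provability. Applying the rules bottom-up in all possible ways, one generates every normal proof of a sequent, and also the infinite figures in which each step is correct but some branch never ends. Esp\'irito Santo, Matthes and Pinto \cite{EMP} call all these objects \emph{solutions}, and collect the solutions of a sequent $\sigma$ in a single infinite term with sums, the \emph{full solution space} $\Sol(\sigma)$. Their main theorem says that in implicational logic one can compute a finite term $\Fin(\sigma)$, with fixed-point operators, that denotes $\Sol(\sigma)$. Questions about the search can then be answered by inspecting $\Fin(\sigma)$ \cite{EMPinh,EMPfin}. The theorem has been extended to polarized and full intuitionistic propositional logic \cite{EMPpol}. First-order logic is proposed as future work in \cite{EMP}.

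The propositional proof rests on two facts. Only finitely many formulas can enter a context, and a second copy of a hypothesis affects the solution space in a uniform way, by duplicating a head variable. That duplication is called \emph{decontraction}. Quantifiers destroy both facts. Fresh eigenvariables produce infinitely many formulas, and what gets duplicated is a group of hypotheses linked by eigenvariables, whose copies must not be mixed. Moreover, provability is undecidable, so an effective representation from which provability can be read off cannot exist for all sequents. One has to ask which sequents have one.

We answer this question for a first-order version of the finitary calculus. Decontraction is defined as an inverse image along a morphism of sequents. Every sequent contracts onto a smallest one, its \emph{core}. Searching from cores, and passing to the core again after each step, gives the \emph{core graph} of $\sigma$. Our main result (Theorem~\ref{thm:main}) is that, for an arbitrary first-order sequent $\sigma$,
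\begin{quote}
some term of the calculus denotes $\Sol(\sigma)$ if and only if the core graph of $\sigma$ has finitely many vertices, each with finitely many alternatives; and then $\sem{\Fin(\sigma)}=\Sol(\sigma)$ for a computable term $\Fin(\sigma)$.
\end{quote}
The condition holds for every propositional sequent, so the equivalence theorem of \cite{EMP} is recovered. It can hold even when the actual search visits infinitely many inequivalent sequents (Example~\ref{ex:loop}). The main result is completed by the following ones.
\begin{enumerate}
\item The condition holds for all \emph{stratified} sequents (Theorem~\ref{thm:strat}). These include Mints' positive fragment \cite{Mints}, with all connectives and arbitrary function symbols, and function-free classes with unbounded alternation of quantifiers.
\item The condition is $\Sigma^0_1$-complete (Theorem~\ref{thm:undec}), so no decidable class captures it.
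\item Whenever it holds, the existence of proofs, of solutions and of infinite solutions, and the finiteness of the set of proofs, are decided from the finitary term (Corollary~\ref{cor:decide}).
\item On the positive fragment, at each fixed quantifier depth, our bound on the number of cores is optimal up to a constant factor at the top of the tower (Theorem~\ref{thm:lower}).
\end{enumerate}
The closest first-order result we know is that of Dowek and Jiang \cite{DJ09}. They describe the finite proofs of positive formulas built from $\forall$ and $\impl$ by a grammar of schemes and an expansion algorithm. We compare the two at the end.

Section~\ref{sec:background} presents the proof system and Section~\ref{sec:coind} its solution spaces. Section~\ref{sec:decontr} develops cores and decontraction. Section~\ref{sec:finitary} contains the finitary calculus and the main theorem, whose scope is studied in Section~\ref{sec:scope}. Section~\ref{sec:analysis} gives the applications and the lower bound, and Section~\ref{sec:final} discusses related and future work.

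\section{Background}\label{sec:background}

\subsection{First-order formulas and sequents}

We work over a finite many-sorted signature, called \emph{function-free} if all its function symbols are constants. Object terms are written $t$. Formulas and their \emph{targets} are given by
\[
\begin{array}{lrcl}
\text{(formulas)} & A,B,C &::=& \forall\vec x.\,A_1\impl\cdots\impl A_k\impl P\\[.5ex]
\text{(targets)} & P,Q &::=& p(\vec t\,)\ \mid\ \bigvee_{i=1}^{m}\exists\vec y_i.\bigwedge\vec C_i
\end{array}
\]
where vectors may be empty and $m$ may be $0$. We abbreviate a formula as $\forall\vec x.\vec A\impl P$, and identify formulas up to renaming of bound variables. All of first-order logic is covered: $\bot$, $A\wedge B$, $A\vee B$ and $\exists y.A$ are targets, and $A\impl\forall x.B$ is written $\forall x.A\impl B$ with $x$ not free in $A$.

A \emph{context} $\Gamma$ is a finite set of declarations of distinct variables. It declares object variables with their sorts, and proof variables with their formulas, as in $w:A$; the latter declarations are the \emph{hypotheses}. A \emph{sequent} is a pair $\sigma=(\seq\Gamma A)$ in which every free object variable is declared in $\Gamma$. It is \emph{stable} if its goal $A$ is a target. Letters $\rho$ and $c$ are reserved for stable sequents. If $A=\forall\vec x.\vec A\impl P$, the \emph{opening} of $\sigma$ is
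\[
\sigma^\circ:=(\seq{\Gamma,\Delta}P),\qquad\text{where }\Delta=\vec x,\ \vec z:\vec A\text{ declares fresh variables.}
\]
Whenever $\Delta$ appears next to a sequent, it is this list. Nothing below depends on the choice of fresh names.

\subsection{Reductive proof search}

Opening a sequent involves no choice. At a stable sequent, the search chooses a head.

\begin{definition}[Heads]\label{def:heads}
The set $\Hd(\rho)$ of \emph{heads} of $\rho=(\seq\Gamma P)$, and the list of \emph{premises} of each head, are as follows. Here $\vec t$ ranges over well-sorted tuples of terms with variables in $\Gamma$.
\begin{enumerate}
\item If $(w:\forall\vec x.\vec B\impl Q)\in\Gamma$, $Q$ is atomic and $Q[\vec t/\vec x]=P$, then $w\,\vec t$ is a head with premises $\vec B[\vec t/\vec x]$.
\item If $(w:\forall\vec x.\vec B\impl\bigvee_i\exists\vec y_i.\bigwedge\vec C_i)\in\Gamma$, then $w\,\vec t$ is a head. Its premises are $\vec B[\vec t/\vec x]$, followed by $\forall\vec y_i.\,\vec C_i[\vec t/\vec x]\impl P$ for each $i$, with $\vec y_i$ fresh.
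\item If $P=\bigvee_i\exists\vec y_i.\bigwedge\vec C_i$, then $\inj_i\,\vec t$ is a head with premises $\vec C_i[\vec t/\vec y_i]$.
\end{enumerate}
If $B$ is the $j$-th premise of the head $\ell$, we put $\rho[\ell,j]:=(\seq\Gamma B)$ and call $\rho[\ell,j]^\circ$ a \emph{successor} of $\rho$. The sequents \emph{reachable} from $\sigma$ are $\sigma^\circ$ and its iterated successors.
\end{definition}

One can decide whether $\Hd(\rho)$ is finite, and list it if so. Indeed, matching determines the terms substituted for the variables that occur in the atom $Q$ of clause~1. Every other component of $\vec t$ ranges over all terms of a given sort, and these form a regular tree language.

A \emph{solution} of $\sigma$ is, coinductively, a term
\[
\lambda\Delta.\,\ell\tup{M_1,\dots,M_k},
\]
where $\ell\in\Hd(\sigma^\circ)$ has $k$ premises and each $M_j$ is a solution of $\sigma^\circ[\ell,j]$. A \emph{proof} is a finite solution. Proofs are the derivations of a focused calculus with negative atoms. If $\Gamma$ declares a variable of each sort, then $\seq\Gamma A$ has a proof exactly when it is intuitionistically provable (completeness of focusing, see \cite{LM}); none of our arguments uses this fact. For implicational sequents only clause~1 applies, and we have the solutions of \cite{EMP}.

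\section{Coinductive representation of proof search}\label{sec:coind}

\begin{definition}[Forests and full solution spaces]
A \emph{forest} of $\sigma$ is, coinductively, an expression
\begin{equation}\label{eq:forest}
N=\lambda\Delta.\sum_{\ell\in L}\ell\tup{N_{\ell,j}}_j,
\end{equation}
where $L\subseteq\Hd(\sigma^\circ)$ and each $N_{\ell,j}$ is a forest of $\sigma^\circ[\ell,j]$. A term $\lambda\Delta.\ell\tup{M_j}_j$ is a \emph{member} of $N$ if $\ell\in L$ and, coinductively, each $M_j$ is a member of $N_{\ell,j}$. The \emph{full solution space} of $\sigma$ is
\[
\Sol(\sigma):=\lambda\Delta.\sum_{\ell\in\Hd(\sigma^\circ)}\ell\tup{\Sol(\sigma^\circ[\ell,j])}_j .
\]
\end{definition}

The members of $\Sol(\sigma)$ are exactly the solutions of $\sigma$, since the two coinductive definitions coincide when all heads are present. In contrast to \cite{EMP}, our forests are typed from the start, have at most one summand for each head, and may have infinite sums.

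Equality of forests is bisimilarity up to renaming of bound variables. For forests of the same sequent, let $N=_0N'$ always hold, and let $N=_{n+1}N'$ mean that they have the same set $L$ and that $N_{\ell,j}=_nN'_{\ell,j}$ for all $\ell,j$. Then $N=N'$ iff $N=_nN'$ for all $n$. These relations make the forests of $\sigma$ a nonempty complete ultrametric space.

\begin{example}\label{ex:pairs}
The following sequents come from an example of \cite{DJ09}. Let $\Gamma_n$ consist of
\[
f:\bigl(\forall x.(p(x)\impl q)\impl p(x)\impl q\bigr)\impl q
\]
and of $x_i$, $g_i:p(x_i)\impl q$, $z_i:p(x_i)$ for $1\le i\le n$. Then
\[
\Sol(\seq{\Gamma_n}q)=f\tup{\lambda x_{n+1}g_{n+1}z_{n+1}.\,\Sol(\seq{\Gamma_{n+1}}q)}+g_1\tup{z_1}+\dots+g_n\tup{z_n}.
\]
Each use of $f$ adds new formulas to the context, and $g_i$ can be applied to $z_i$ only.
\end{example}

\section{Decontraction}\label{sec:decontr}

\subsection{Contractions and cores}

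\begin{definition}[Morphisms, contractions, cores]
A \emph{morphism} $h:(\seq{\Gamma'}{A'})\to(\seq\Gamma A)$ is a map from the variables declared in $\Gamma'$ to those declared in $\Gamma$ such that $h(\Gamma')\subseteq\Gamma$ and $h(A')=A$. Thus $h$ preserves sorts and sends a hypothesis $w:B$ to a hypothesis $hw:hB$. It is a \emph{contraction} if it has a \emph{section}, that is, a morphism $k$ with $h\circ k=\id$. Sequents are \emph{equivalent}, written $\sigma\sim\sigma'$, if there are morphisms in both directions. A \emph{core} is a stable sequent all of whose endomorphisms are isomorphisms.
\end{definition}

Contractions are closed under composition. A morphism $h:\sigma'\to\sigma$ extends to $h^\circ:\sigma'^\circ\to\sigma^\circ$ by sending the fresh variables to the corresponding fresh variables. This extension respects identities and composition.

\begin{lemma}[Morphisms act on heads]\label{lem:heads}
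Let $h:\rho'\to\rho$ and $\ell\in\Hd(\rho')$. Then $h\ell$ is a head of $\rho$ with the same number of premises, and $h$ is a morphism $\rho'[\ell,j]\to\rho[h\ell,j]$ for each $j$. Every head of $\rho$ has finitely many preimages in $\Hd(\rho')$.
\end{lemma}
\begin{proof}
We have $h(B[\vec t/\vec x])=(hB)[h\vec t/\vec x]$, and $h$ sends the goal to the goal. So $h$ preserves each clause of Definition~\ref{def:heads}, together with its premises. For the last claim, $h$ only replaces variables by variables, and $\rho'$ declares finitely many.
\end{proof}

Applying the lemma corecursively, a morphism $h:\sigma'\to\sigma$ sends each solution $M$ of $\sigma'$ to a solution $hM$ of $\sigma$. The first two items below are standard for finite relational structures \cite{HN}. The third is what makes cores suitable for proof search.

\begin{lemma}[Cores]\label{lem:cores}~
\begin{enumerate}
\item From $\rho$ one can compute a contraction of $\rho$ onto a core.
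\item If $c$ is a core and $c\sim\rho$, there is a contraction $\rho\to c$. Equivalent cores are isomorphic.
\item If $c$ is a core and $c\sim\rho$, there is an injection $\ell\mapsto\ell'$ from $\Hd(c)$ to $\Hd(\rho)$ such that $c[\ell,j]^\circ\sim\rho[\ell',j]^\circ$ for all $\ell,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\rho=(\seq\Gamma P)$. Among its finitely many endomorphisms choose $e$ with an image of least size. Replacing $e$ by a power, we may assume that it is idempotent. Then $e$ is a contraction onto $c:=(\seq{e(\Gamma)}P)$, with the inclusion as a section. If $g$ is an endomorphism of $c$, then $g\circ e$ gives an endomorphism of $\rho$, so $g$ is surjective by minimality. Hence $g$ permutes the variables of $c$, and a power of $g$ is its inverse.

2. Take $h:\rho\to c$ and $k:c\to\rho$. Then $h\circ k$ is an isomorphism, and $k\circ(h\circ k)^{-1}$ is a section of $h$. If $\rho$ is a core too, then $k\circ h$ is bijective. So $h$ is injective, and its section is its inverse.

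3. Take a contraction $h:\rho\to c$ with section $k$, and put $\ell':=k\ell$. Then $h\ell'=\ell$, which gives injectivity. Lemma~\ref{lem:heads} gives morphisms $k:c[\ell,j]\to\rho[\ell',j]$ and $h:\rho[\ell',j]\to c[\ell,j]$, and these extend to the openings.
\end{proof}

We write $\core(\rho)$ for the core equivalent to $\rho$. It is determined up to isomorphism.

\subsection{Decontraction and full solution spaces}

\begin{definition}[Decontraction]\label{def:decontr}
Let $h:\sigma'\to\sigma$, and let $N$ be a forest of $\sigma$ as in (\ref{eq:forest}). The forest $[h]N$ of $\sigma'$ is defined corecursively by
\[
[h]N:=\lambda\Delta'.\sum_{\ell\in\Hd(\sigma'^\circ),\ h^\circ\ell\in L}\ell\,\bigl\langle[h^\circ]N_{h^\circ\ell,\,j}\bigr\rangle_j .
\]
In the $j$-th argument, $h^\circ$ is read as a morphism $\sigma'^\circ[\ell,j]\to\sigma^\circ[h^\circ\ell,j]$.
\end{definition}

So a head is replaced by those of its finitely many preimages that fit the current goal. In Example~\ref{ex:pairs}, let $h:(\seq{\Gamma_2}q)\to(\seq{\Gamma_1}q)$ change the index $2$ to $1$. Then $[h](g_1\tup{z_1})=g_1\tup{z_1}+g_2\tup{z_2}$. The mixed term $g_2\tup{z_1}$ does not appear, because the goal under $g_2$ is $p(x_2)$.

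\begin{lemma}[Properties of decontraction]\label{lem:decontr}
Let $g:\sigma''\to\sigma'$ and $h:\sigma'\to\sigma$, and let $N,N'$ be forests of $\sigma$.
\begin{enumerate}
\item $[\id]N=N$ and $[g][h]N=[h\circ g]N$.
\item If $N=_nN'$, then $[h]N=_n[h]N'$.
\item The members of $[h]N$ are the solutions $M$ of $\sigma'$ such that $hM$ is a member of $N$.
\item $[h]\Sol(\sigma)=\Sol(\sigma')$.
\item If $h$ is a contraction and $[h]N=\Sol(\sigma')$, then $N=\Sol(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1--4 are proved up to depth $n$ by induction on $n$, for all morphisms at once. In each case the arguments are covered by the induction hypothesis, so it suffices to compare the heads at the root.

For 1, the first equation is clear. A head $\ell$ of $\sigma''^\circ$ is present in $[g][h]N$ iff $g^\circ\ell$ is present in $[h]N$. Since $g^\circ\ell$ is a head by Lemma~\ref{lem:heads}, this holds iff $h^\circ g^\circ\ell\in L$, which is the condition for $[h\circ g]N$. For 2, the heads of $[h]N$ depend on $N$ only through $L$. For 3, the root head $\ell$ of $M$ is present in $[h]N$ iff $\ell\in\Hd(\sigma'^\circ)$ and the root head $h^\circ\ell$ of $hM$ is in $L$. For 4, we have $L=\Hd(\sigma^\circ)$, so by Lemma~\ref{lem:heads} every head of $\sigma'^\circ$ is present.

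For 5, let $k$ be a section of $h$. By 1 and 4, $N=[h\circ k]N=[k][h]N=[k]\Sol(\sigma')=\Sol(\sigma)$.
\end{proof}

The operation of \cite{EMP} would not suffice here. It replaces a summand by several summands that have one and the same tuple of arguments. Hence it preserves the property that no sum has more than $b$ distinct tuples, and so does passing to a limit. By induction, this property holds for the value of every closed term of \cite{EMP} whose sums have at most $b$ summands. In Example~\ref{ex:pairs} the sum for $\Gamma_n$ has $n+1$ distinct tuples. So no term of that calculus denotes $\Sol(\seq{\Gamma_0}q)$, even after the object variables have been erased.

\section{A typed finitary system for solution spaces}\label{sec:finitary}

\subsection{Syntax, typing and interpretation}

Finitary terms and their bodies are defined inductively by
\[
T::=\lambda\Delta.[h]\,U\qquad\qquad U::=X\ \mid\ \gfp X^\rho.\sum_{\ell\in L}\ell\tup{T_{\ell,j}}_j ,
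\]
where $X$ is a fixed-point variable and $L$ is finite. A body of the second form is a \emph{binder} with \emph{annotation} $\rho$; the variables declared in $\rho$ are local to it. The typing rules are in Figure~\ref{fig:typing}, where $\Xi$ assigns stable sequents to finitely many fixed-point variables. A \emph{closed term of $\sigma$} is a term $T$ with $\vdash T:\sigma$. In examples we omit $[\id]$, and also $\gfp X$ when $X$ is not used.

\begin{figure}[tb]
\caption{Typing rules of the finitary system}\label{fig:typing}
\[
\frac{(X:\rho)\in\Xi}{\Xi\vdash X:\rho}
\qquad\qquad
\frac{\Xi\vdash U:\rho\qquad h:\sigma^\circ\to\rho\text{ is a contraction}}{\Xi\vdash\lambda\Delta.[h]\,U:\sigma}
\]
\[
\frac{L\subseteq\Hd(\rho)\qquad\Xi,X:\rho\vdash T_{\ell,j}:\rho[\ell,j]\quad\text{for all }\ell\in L\text{ and all }j}{\Xi\vdash\gfp X^\rho.\sum_{\ell\in L}\ell\tup{T_{\ell,j}}_j:\rho}
\]
\end{figure}

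The construct $[h]X$ corresponds to the relaxed binding of fixed-point variables in \cite{EMP}. We also allow a contraction in front of a binder. Arbitrary morphisms are not allowed, because they may change provability: identifying $b$ with $a$ sends $\seq{w:p(a)}{p(b)}$ to a provable sequent.

An \emph{environment} $\xi$ for $\Xi$ assigns a forest of $\rho$ to each $(X:\rho)\in\Xi$. Typed terms and bodies are interpreted as forests of their types by
\[
\sem X_\xi:=\xi(X),\qquad\qquad\sem{\lambda\Delta.[h]U}_\xi:=\lambda\Delta.[h]\sem U_\xi ,
\]
and $\sem{\gfp X^\rho.\sum_{\ell\in L}\ell\tup{T_{\ell,j}}_j}_\xi$ is the unique forest $N$ of $\rho$ with
\begin{equation}\label{eq:fix}
N=\sum_{\ell\in L}\ell\,\bigl\langle\sem{T_{\ell,j}}_{\xi[X\mapsto N]}\bigr\rangle_j .
\end{equation}

\begin{lemma}[The interpretation is well defined]
These clauses define $\sem T_\xi$, and $\sem T_\xi=_n\sem T_{\xi'}$ whenever $\xi=_n\xi'$ pointwise. The same holds for bodies.
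\end{lemma}
\begin{proof}
By induction on the typing derivation. The case of $X$ is clear, and that of $\lambda\Delta.[h]U$ is Lemma~\ref{lem:decontr}.2. For a binder, call the right-hand side of (\ref{eq:fix}) $\Phi_\xi(N)$. By the induction hypothesis, $\xi=_i\xi'$ and $N=_iN'$ imply $\Phi_\xi(N)=_{i+1}\Phi_{\xi'}(N')$. So $\Phi_\xi$ has a unique fixed point by Banach's theorem. If $\xi=_n\xi'$, the two fixed points are related by $=_i$ for all $i\le n$, by induction on $i$.
\end{proof}

A typed term or body is \emph{saturated} if $L=\Hd(\rho)$ in each of its binders. This decidable property characterizes the terms that denote full solution spaces.

\begin{lemma}[Saturation]\label{lem:sat}
A closed term $T$ of $\sigma$ satisfies $\sem T=\Sol(\sigma)$ iff it is saturated.
\end{lemma}
\begin{proof}
Let $\xi_\Xi$ assign $\Sol(\rho)$ to each $(X:\rho)\in\Xi$. We show by induction that a term or body typed under $\Xi$ denotes in $\xi_\Xi$ the full solution space of its type iff it is saturated.

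For a variable both sides hold. For $\lambda\Delta.[h]U$ with $h:\sigma^\circ\to\rho$, items 4 and 5 of Lemma~\ref{lem:decontr} show that its value is $\Sol(\sigma)$ iff the value of $U$ is $\Sol(\rho)$. The value of a binder is $\Sol(\rho)$ iff $\Sol(\rho)$ solves (\ref{eq:fix}), by uniqueness. This happens iff $L=\Hd(\rho)$ and every $T_{\ell,j}$ denotes $\Sol(\rho[\ell,j])$ in $\xi_{\Xi,X:\rho}$. By the induction hypothesis, that is saturation.
\end{proof}

\subsection{Finitary representation of full solution spaces}

\begin{definition}[Core graph]
Take cores up to isomorphism, with an edge from $c$ to $\core(c[\ell,j]^\circ)$ for each $\ell\in\Hd(c)$ and each $j$. The \emph{core graph} $\Gr(\sigma)$ is the part of this graph accessible from $\core(\sigma^\circ)$. The \emph{index} $\iota(\sigma)$ is its number of vertices. The sequent $\sigma$ is \emph{core-finite} if $\iota(\sigma)$ is finite and every vertex of $\Gr(\sigma)$ has finitely many heads.
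\end{definition}

\begin{definition}[Finitary representation]
To obtain $\Fin(\sigma;\Xi)$, compute a contraction $h:\sigma^\circ\to c$ onto a core. If $\Xi$ contains some $X:c'$ with $c'$ isomorphic to $c$, compose $h$ with the isomorphism and put
\[
\Fin(\sigma;\Xi):=\lambda\Delta.[h]X .
\]
Otherwise take a new variable $Y$ and put
\[
\Fin(\sigma;\Xi):=\lambda\Delta.[h]\,\gfp Y^c.\sum_{\ell\in\Hd(c)}\ell\,\bigl\langle\Fin(c[\ell,j];\,\Xi,Y:c)\bigr\rangle_j .
\]
The result is undefined if an infinite set of heads is met or the recursion does not terminate. We write $\Fin(\sigma)$ when $\Xi$ is empty.
\end{definition}

\begin{example}[Example~\ref{ex:pairs} continued]
The core graph of $\seq{\Gamma_0}q$ has the three vertices $\seq{\Gamma_0}q$, $\seq{\Gamma_1}q$ and $\seq{\Gamma_1}{p(x_1)}$. With $h$ as after Definition~\ref{def:decontr},
\[
\Fin(\seq{\Gamma_0}q)=f\bigl\langle\lambda x_1g_1z_1.\,\gfp Y^{\seq{\Gamma_1}q}.\,f\tup{\lambda x_2g_2z_2.[h]Y}+g_1\tup{z_1}\bigr\rangle .
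\]
\end{example}

\begin{example}\label{ex:loop}
Let $\Gamma$ consist of the object variable $a$ and the hypotheses
\[
u:E(a,a),\quad v:r(a),\quad f:\forall y.(\forall x.E(y,x)\impl q)\impl q,\quad g:\forall y.r(y)\impl q .
\]
The core graph of $\seq\Gamma q$ has two vertices, and
\[
\Fin(\seq\Gamma q)=\gfp X^{\seq\Gamma q}.\ f\,a\,\bigl\langle\lambda xz.[x\mapsto a,\,z\mapsto u]X\bigr\rangle+g\,a\,\tup v .
\]
The actual search reaches, for each $n\geq1$, a sequent with the additional hypotheses $E(a,x_1)$, $E(x_1,x_2),\dots,E(x_{n-1},x_n)$ and with goal $r(x_n)$. These sequents are pairwise inequivalent. A morphism from the $n$-th to the $n'$-th, for $n<n'$, would send $x_n$ to $x_{n'}$ and hence $a$ to $x_{n'-n}$, which has no $E$-loop. Thus the core graph can be finite although the reachable sequents fall into infinitely many classes.
\end{example}

\subsection{Equivalence of representations}

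\begin{theorem}[Equivalence]\label{thm:main}
For every first-order sequent $\sigma$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sigma$ is core-finite.
\item[(ii)] $\Fin(\sigma)$ is defined.
\item[(iii)] Some closed term $T$ of $\sigma$ satisfies $\sem T=\Sol(\sigma)$.
\end{enumerate}
When they hold, $\Fin(\sigma)$ is a closed term of $\sigma$, its binders are nested to depth at most $\iota(\sigma)$, and
\[
\sem{\Fin(\sigma)}=\Sol(\sigma).
\]
Moreover, every $T$ as in (iii) has at least $\iota(\sigma)$ binders.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). In each call $\Fin(\sigma';\Xi)$ made while computing $\Fin(\sigma)$, the core of $\sigma'^\circ$ is a vertex of $\Gr(\sigma)$, and $\Xi$ lists pairwise non-isomorphic vertices. Each recursive call adds an entry to $\Xi$. So the depth of the recursion is at most $\iota(\sigma)$. Each call makes finitely many further calls, since the vertices have finitely many heads.

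(ii)$\Rightarrow$(iii). By induction on the computation, $\Xi\vdash\Fin(\sigma';\Xi):\sigma'$ and this term is saturated. Lemma~\ref{lem:sat} gives $\sem{\Fin(\sigma)}=\Sol(\sigma)$.

(iii)$\Rightarrow$(i). By Lemma~\ref{lem:sat}, $T$ is saturated. Let $R$ be the finite set of annotations of its binders. Each member of $R$ has finitely many heads. Since $T$ is closed, the type of every body in $T$ belongs to $R$.

We claim that every vertex of $\Gr(\sigma)$ is equivalent to a member of $R$. For the initial vertex, write $T=\lambda\Delta.[h]U$. Then $h$ and its section show that $\sigma^\circ$ is equivalent to the type of $U$. Now let $c$ be a vertex with $c\sim\rho\in R$, let $\ell\in\Hd(c)$, and fix $j$. By Lemma~\ref{lem:cores}.3 there is $\ell'\in\Hd(\rho)$ with $c[\ell,j]^\circ\sim\rho[\ell',j]^\circ$. By saturation, a binder annotated with $\rho$ has a summand with head $\ell'$. Its $j$-th argument has the form $\lambda\Delta'.[h']U'$, where $h'$ contracts $\rho[\ell',j]^\circ$ onto the type $\rho'\in R$ of $U'$. Hence $\core(c[\ell,j]^\circ)\sim\rho'$, and the claim follows.

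Distinct vertices are inequivalent by Lemma~\ref{lem:cores}.2, so $\iota(\sigma)\le|R|$. By Lemma~\ref{lem:cores}.3, the heads of each vertex inject into those of a member of $R$. This proves (i) and the last assertion.
\end{proof}

For implicational sequents, a core has one hypothesis for each formula in its context, so the subformula property makes every sequent core-finite. The particular term built in \cite{EMP} is covered as well. There, a variable bound with $\seq\Gamma p$ is used at $\seq{\Gamma'}p$, where $\Gamma'$ extends $\Gamma$ without adding new formulas. Decorate each such use with a contraction that is the identity on $\Gamma$, and each binder with the identity. The result is saturated, so it denotes $\Sol(\sigma)$ by Lemma~\ref{lem:sat}. The two decontraction operations differ on general forests, but they agree on full solution spaces, which are the values of the fixed-point variables in that term.

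\section{Which sequents are core-finite?}\label{sec:scope}

\subsection{Stratified sequents}

Since $\Gr(\sigma)=\Gr(\sigma^\circ)$, we consider a stable $\sigma$; the notions below apply to other sequents through their openings. Rename the bound variables of $\sigma$ apart, and read each block of quantifiers as nested from left to right. A \emph{parameter} is a constant or an object variable declared in $\sigma$.

Occurrences in $\sigma$ have the usual polarities. The formulas of the context are negative and the goal is positive. The antecedents of a formula have the opposite polarity, while its target, and the conjuncts of a target, keep the polarity. An \emph{assumption} is a negative occurrence of a formula. Thus it is a member of the context, an antecedent of a positive formula, or a conjunct of a negative target.

A bound variable is an \emph{eigenvariable} if it is bound by a positive $\forall$ or a negative $\exists$, and is \emph{flexible} otherwise. It is \emph{active} if its sort is the sort of some eigenvariable.

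\begin{definition}[Stratified sequents]\label{def:strat}
The sequent $\sigma$ is \emph{stratified of depth $d$} if its active variables carry a strict partial order $\prec$ and ranks $\rk(x)\in\{1,\dots,d\}$ such that:
\begin{enumerate}
\item[(S1)] no function symbol of positive arity has the sort of a flexible variable as its result sort;
\item[(S2)] the predecessors of each variable form a chain; and if $x\prec y$, then $y$ is an eigenvariable bound in the scope of $x$, and $\rk(x)<\rk(y)$;
\item[(S3)] the active variables free in any one assumption form a chain;
\item[(S4)] $\rk(x)\le\rk(y)$ whenever $x$ is an eigenvariable and $y$ is a flexible variable of the same sort.
\end{enumerate}
\end{definition}

Being stratified is decidable, since one may take $d$ to be at most the number of bound variables.

\begin{example}\label{ex:classes}
The following sequents are stratified.
\begin{enumerate}
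\item[(a)] \emph{Positive} sequents, that is, those without flexible variables, over any signature. This is Mints' fragment, and it includes all propositional sequents. Take for $\prec$ the nesting of quantifiers, and for $\rk$ the nesting depth.
\item[(b)] Function-free sequents without eigenvariables. Here $d=0$.
\item[(c)] Function-free sequents in which at most one of the bound variables of $\sigma$ is free in each assumption. Take $\prec$ empty and $d=1$. Quantifiers may alternate arbitrarily, and the one-variable fragment is included.
\item[(d)] Function-free sequents in which no flexible variable is free in an assumption. Order and rank the eigenvariables as in (a), and give the active flexible variables rank $d$. This includes function-free positive sequents with universally closed Horn clauses added to the context, such as the axioms of equality.
\end{enumerate}
\end{example}

Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. The \emph{size} of $\sigma$ is its number of symbols plus the number of constants in the signature.

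\begin{theorem}[Stratified sequents have a finitary representation]\label{thm:strat}
Let $\sigma$ be stratified of depth $d$, with size $n$. Then $\sigma$ is core-finite, and so $\sem{\Fin(\sigma)}=\Sol(\sigma)$. Moreover,
\[
\iota(\sigma)\le\exp_{d+2}(O(n\log n)),
\]
and $\Fin(\sigma)$ has at most $\exp_{d+3}(O(n\log n))$ binders. If $\sigma$ is positive with quantifier depth $d$, then $\iota(\sigma)\le\exp_{d+1}(O(n))$. The implied constants are absolute.
\end{theorem}
\begin{proof}
We may assume $d\le n$. By Lemma~\ref{lem:cores}.3 and induction along $\Gr(\sigma)$, every vertex is equivalent to a sequent reachable from $\sigma$, and has at most as many heads as that sequent. By (S1), each term in a head of a reachable sequent is a variable or a constant, so there are finitely many heads. It remains to bound the number of equivalence classes of reachable sequents. Fix such a sequent $\rho$, together with a path leading to it. Call an object variable of $\rho$ \emph{new} if it is not declared in $\sigma$.

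\smallskip\noindent\emph{Instantiations.} By induction along the path, each hypothesis of $\rho$ has a formula $B\theta$ with $B$ an assumption of $\sigma$, and the goal is $P\theta$ with $P$ a positive target of $\sigma$. In each case the \emph{instantiation} $\theta$ is defined on the bound variables in whose scope the occurrence lies. Instantiations start empty and are only ever extended, in two ways. Choosing a head sends flexible variables to parameters or new variables. Opening a premise sends each eigenvariable $y$ concerned to a fresh variable, which we say is \emph{created for} $y$. In the last premises of clause~2 of Definition~\ref{def:heads}, the instantiation of the hypothesis is extended to $\vec y_i$, and the goal keeps its own instantiation.

\smallskip\noindent\emph{The tree of new variables.} We arrange the new variables in a tree below an extra root. Let $a$ be created for $y$ while extending $\theta$. If $y$ has an immediate $\prec$-predecessor $x$, then $\theta x$ is defined by (S2). If moreover $\theta x$ is new, it is the parent of $a$. In all other cases the parent of $a$ is the root. Every instantiation then satisfies:
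\begin{quote}
$(*)$\quad if $x\prec y$, $\theta y$ is defined and $\theta x$ is new, then $\theta x$ is a proper ancestor of $\theta y$.
\end{quote}
For the immediate predecessor $x'$ of $y$ this holds by construction. If $x\prec x'$, then $x'$ is an eigenvariable, so $\theta x'$ is new and is the parent of $\theta y$. We conclude by induction along the chain of predecessors.

Give a variable created for $y$ the \emph{level} $\rk(y)$. If $\theta x$ is new, then $x$ is active, and the level of $\theta x$ is at most $\rk(x)$. This is an equality for an eigenvariable, and follows from (S4) for a flexible variable. By (S2), levels strictly increase from parent to child. So the tree has depth at most $d$. By (S3) and $(*)$, the new variables of any one hypothesis lie on a single branch. We \emph{attach} the hypothesis to the deepest of them, or to the root if there are none.

\smallskip\noindent\emph{Types of nodes.} The \emph{pattern} of a hypothesis $B\theta$ consists of the occurrence $B$ and the following data for each bound variable $x$ free in $B$: the value $\theta x$ if it is a parameter, and the depth of $\theta x$ otherwise. The pattern and the node of attachment determine the formula. There are at most $n(2n)^n$ patterns.

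Let $P\theta$ be the goal. The \emph{label} of a new variable $a$ consists of its sort, the set of patterns attached to it, and the set of bound variables $x$ free in $P$ with $\theta x=a$. The label of the root consists of the set of patterns attached to it, the occurrence $P$, and the values $\theta x$ that are parameters, for $x$ free in $P$. All labels belong to a set that depends only on $\sigma$ and has size $m\le\exp_2(O(n\log n))$.

The \emph{type} of a node is its label together with the set of types of its children. Put $u_0=m$ and $u_{i+1}=m2^{u_i}$. There are at most $u_i$ possible types at depth $d-i$. Since $2u_{i+1}\le2^{m+u_i}\le2^{2u_i}$, the root has at most $\exp_d(2m)$ possible types.

\smallskip\noindent\emph{Equal types give morphisms.} Suppose that the roots for $\rho$ and $\rho'$ have the same type. Define $h$ from the root downwards, sending each child of $a$ to a child of $ha$ of the same type, and let $h$ fix the parameters. Then $h$ preserves sorts, depths and ancestors.

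If a hypothesis $w$ is attached to $a$, then a hypothesis $w'$ with the same pattern is attached to $ha$. The formula of $w'$ is the image under $h$ of that of $w$, so we put $hw:=w'$. The goals are $P\theta$ and $P\theta'$ for the same occurrence $P$, and they agree where $\theta$ takes parameter values. If $x$ is free in $P$ and $\theta x$ is new, then $x$ is recorded in the label of $\theta x$, and hence in that of $h(\theta x)$. In $\rho'$ it is recorded only at $\theta'x$, so $h(\theta x)=\theta'x$. Thus $h$ is a morphism $\rho\to\rho'$, and by symmetry $\rho\sim\rho'$.

\smallskip\noindent\emph{The bounds.} We have shown that $\iota:=\iota(\sigma)\le\exp_d(2m)\le\exp_{d+2}(O(n\log n))$. In the positive case, with the order of Example~\ref{ex:classes}(a), every $\theta x$ is new and has depth $\rk(x)$. So each assumption has only one pattern, $m\le2^{O(n)}$, and $\iota\le\exp_{d+1}(O(n))$.

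Finally, each vertex is reached along fewer than $\iota$ edges, and each edge adds at most $n$ variables. So a vertex declares at most $n\iota$ variables and has at most $(2n\iota)^{n+1}$ heads, each with at most $n$ premises. By the bound on nesting in Theorem~\ref{thm:main}, $\Fin(\sigma)$ has at most $(2n\iota)^{(n+2)\iota}\le\exp_{d+3}(O(n\log n))$ binders.
\end{proof}

\subsection{Beyond stratification}

Call $\sigma$ \emph{deterministic} if every sequent reachable from it has at most one head.

\begin{lemma}\label{lem:det}
A deterministic sequent is core-finite iff the sequents reachable from it fall into finitely many equivalence classes.
\end{lemma}
\begin{proof}
Let $c$ be a core equivalent to a reachable $\rho$. If $\rho$ has a head, then so has $c$, by Lemma~\ref{lem:heads}. So the injection of Lemma~\ref{lem:cores}.3 is a bijection. By induction, the vertices of $\Gr(\sigma)$ are exactly the cores of the reachable sequents, and each has at most one head.
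\end{proof}

If the hypotheses of the form $E(a,b)$ in a sequent form an acyclic graph, then the length of its longest path is invariant under equivalence. Indeed, morphisms send walks to walks of the same length.

\begin{example}
None of (S1), (S3) and (S4) can be omitted from Theorem~\ref{thm:strat}. Take the goal $q(a)$ and one of the following sets of hypotheses:
\[
\begin{array}{ll}
\text{(S1)} & \forall y.\,q(s(y))\impl q(y);\\[.3ex]
\text{(S3)} & \forall y.\,(\forall x.r(y,x))\impl q(y),\qquad\forall y\,y'.\,(E(y,y')\impl q(y'))\impl r(y,y');\\[.3ex]
\text{(S4)} & \forall y.\,(\forall x.E(y,x)\impl q(x))\impl q(y).
\end{array}
\]
Each sequent meets all the conditions except the one indicated; take $\prec$ empty in the second and $y\prec x$ in the third. Each is deterministic. The first reaches all the goals $q(s^i(a))$, and the other two build acyclic $E$-paths of every length. So none is core-finite. The second also shows that ``one'' cannot be replaced by ``two'' in Example~\ref{ex:classes}(c).
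\end{example}

\begin{theorem}[Undecidability]\label{thm:undec}
The set of core-finite sequents is $\Sigma^0_1$-complete. Hardness holds for one-sorted, function-free sequents built with $\forall$ and $\impl$.
\end{theorem}
\begin{proof}
The set is recursively enumerable by Theorem~\ref{thm:main}(ii). We reduce the halting problem for deterministic counter machines started with all counters at zero \cite{Minsky}. By adding a counter that is incremented after every original instruction, we may assume that some counter is unbounded if the machine does not halt.

Take a variable $a$, a binary predicate $E$, and for each instruction $i$ a predicate $q_i$ with one argument per counter. For an instruction acting on counter $k$, write $\vec y[t]$ for $\vec y$ with its $k$-th component replaced by $t$, and $\forall'\vec y$ for quantification over the other components. Let $\vec D_k(b,x)$ list the formulas
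\[
\forall'\vec y.\ q_{j'}(\vec y[b])\impl q_i(\vec y[x]),
\]
one for each instruction ``$i$: if counter $k$ is zero go to $j$, otherwise decrement it and go to $j'$''. For each such instruction, the context contains
\[
\forall'\vec y.\ q_j(\vec y[a])\impl q_i(\vec y[a]).
\]
For each instruction ``$i$: increment counter $k$ and go to $j$'', it contains
\[
\forall\vec y.\ \bigl(\forall x.\,E(y_k,x)\impl\vec D_k(y_k,x)\impl q_j(\vec y[x])\bigr)\impl q_i(\vec y).
\]
There is no hypothesis for the halting instruction. The goal is $q_0(a,\dots,a)$, where $0$ is the first instruction.

After any number of steps the following invariant holds. The $E$-hypotheses form a tree with root $a$. The goal is $q_i(\vec b)$, where $i$ is the current instruction and the depth of $b_k$ is the value of counter $k$. All nodes other than $a$ on the path to $b_k$ were created by increments of counter $k$.

Indeed, the goal determines all instantiations. For an increment there is exactly one applicable hypothesis, and it creates a child of $b_k$. For a test with $b_k=a$, only the zero hypothesis applies. For a test with $b_k\ne a$, only the formula in $\vec D_k$ introduced together with $b_k$ applies, and it replaces $b_k$ by its parent.

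So the sequent is deterministic. If the machine halts, finitely many sequents are reachable. Otherwise the $E$-paths have unbounded length, and there are infinitely many classes. Lemma~\ref{lem:det} concludes the proof.
\end{proof}

\section{Application: analysis of proof search}\label{sec:analysis}

\subsection{Reading properties off the finitary term}

As in the propositional case, a finitary term can be analyzed without evaluating its decontractions. The \emph{shape} of a head $w\,\vec t$ is the formula of $w$ with all object terms and quantified variables erased. The shape of $\inj_i\,\vec t$ is the pair of $i$ and the goal, erased in the same way. The \emph{skeleton} of a solution is the tree obtained by dropping the abstractions and replacing each head by its shape. Morphisms preserve shapes, and hence skeletons.

A closed term $T$ determines a nondeterministic top-down tree automaton $\Aut_T$. Its states are the binders of $T$, and the outermost one is initial. We identify each fixed-point variable with its binder. A summand $\ell\tup{\lambda\Delta_j.[h_j]U_j}_j$ of a binder $U$ gives a transition that reads the shape of $\ell$ in state $U$ and sends $U_j$ to the $j$-th child. Every run, finite or infinite, is accepting.

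\begin{proposition}[Skeletons]\label{prop:aut}
For a closed term $T$, the skeletons of the members of $\sem T$ are exactly the trees accepted by $\Aut_T$, and all sums in $\sem T$ are finite. If $\sigma$ is core-finite, the skeletons of its solutions are recognized by an automaton with $\iota(\sigma)$ states.
\end{proposition}
\begin{proof}
Let $N_U$ be the value of the binder $U$ in the environment built on the way from the root of $T$ to $U$, and let $\rho_U$ be its annotation. By (\ref{eq:fix}),
\[
N_U=\sum_{\ell\in L}\ell\,\bigl\langle\lambda\Delta_j.[h_j]N_{U_j}\bigr\rangle_j ,
\]
where $h_j$ and $U_j$ depend on $\ell$. By Lemma~\ref{lem:decontr}.1, every sum in $\sem T$ is therefore the top sum of a forest $[g]N_U$. It is finite by Lemma~\ref{lem:heads}.

Let $\ell\tup{\lambda\Delta_j.M_j}_j$ be a member of $N_U$. By Lemma~\ref{lem:decontr}.3, $h_jM_j$ is a member of $N_{U_j}$, and it has the same skeleton as $M_j$. Iterating this gives a run from $U$ on the skeleton of the member.

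Conversely, take a run from $U$ on a tree $\tau$, and a contraction $g:\rho\to\rho_U$ with section $k$. We build corecursively a member of $[g]N_U$ with skeleton $\tau$. Let $\ell$ be the head of the summand used at the root of the run. The head $k\ell$ has the same shape, and it is present in $[g]N_U$ because $gk\ell=\ell$. Its $j$-th argument there is $\lambda\Delta'_j.[h_j\circ g^\circ]N_{U_j}$, where $g^\circ:\rho[k\ell,j]^\circ\to\rho_U[\ell,j]^\circ$. This $g^\circ$ has the section $k^\circ$, so $h_j\circ g^\circ$ is again a contraction. We continue with it and with the $j$-th subrun. Applying both directions to the outermost binder, with the contraction that precedes it, proves the first claim.

For the last claim take $T=\Fin(\sigma)$. Its annotations are vertices of $\Gr(\sigma)$. Binders with isomorphic annotations have the same transitions, up to isomorphism of the annotations of the resulting states. Merging them leaves the accepted trees unchanged.
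\end{proof}

\begin{corollary}\label{cor:decide}
There is an algorithm that, given a core-finite sequent, decides whether it has a proof, a solution, an infinite solution, and finitely many proofs. In the last case it computes their number. In particular, this applies to all stratified sequents.
\end{corollary}
\begin{proof}
Compute $T=\Fin(\sigma)$. Consider the operator that sends a set $Z$ of states of $\Aut_T$ to the set of states having a transition all of whose resulting states lie in $Z$. Its least fixed point $Z_\mu$ is the set of states that accept a finite tree. Its greatest fixed point $Z_\nu$ is the set of states that accept some tree. By Theorem~\ref{thm:main} and Proposition~\ref{prop:aut}, this answers the first two questions.

There is an infinite solution iff a cycle can be reached from the initial state using only transitions whose resulting states all lie in $Z_\nu$. The same test with $Z_\mu$ decides whether the heights of proofs are unbounded. Since all sums of $\Sol(\sigma)$ are finite, this happens iff there are infinitely many proofs. Otherwise the heights are at most the number of states, and the proofs can be listed.
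\end{proof}

\subsection{How large the representation must be}

The following bound does not depend on the design of our calculus. It concerns any automaton, or regular tree grammar, for the skeletons of the proofs.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d\ge0$ and $m\ge10$ there is a positive, function-free sequent $\sigma_{d,m}$, built with $\forall$ and $\impl$, of quantifier depth $d$ and size $O((d+1)(d+m))$, with the following property. Every nondeterministic tree automaton whose finite accepted trees are exactly the skeletons of the proofs of $\sigma_{d,m}$ has at least $\exp_{d+1}(m/2)$ states.

The same number bounds from below $\iota(\sigma_{d,m})$ and the number of binders of every closed term denoting $\Sol(\sigma_{d,m})$. Thus, for fixed $d$ and varying signature, the largest index of a positive sequent of quantifier depth $d$ and size at most $n$ is $\exp_{d+1}(\Theta(n))$.
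\end{theorem}
\begin{proof}
For $0\le i\le d$ let $q_i$ and $r_i$ abbreviate atoms $q_i(x_1,\dots,x_i)$ and $r_i(x_1,\dots,x_i)$. Let $p_1,\dots,p_m$ be nullary atoms. Put
\[
\begin{array}{lll}
W_i:=r_i\impl r_i\impl r_i, & U_{i+1}:=q_i\impl q_{i+1}, & V_{i+1}:=r_{i+1}\impl r_i,\\[.5ex]
C_j:=p_j\impl r_d, & K_j:=(C_j\impl q_d)\impl q_d.
\end{array}
\]
Define lists $\vec H_i$ by $\vec H_d:=W_d,K_1,\dots,K_m$ and, for $i<d$, by $\vec H_i:=W_i,D_i$, where
\[
D_i:=\bigl(\forall x_{i+1}.\ U_{i+1}\impl V_{i+1}\impl\vec H_{i+1}\impl q_{i+1}\bigr)\impl q_i .
\]
The sequent $\sigma_{d,m}$ has hypotheses $p_1,\dots,p_m$, $r_0\impl q_0$ and $\vec H_0$, and goal $q_0$. All these formulas have distinct shapes, which we denote by the same names.

View a tuple $(a_1,\dots,a_i)$ of eigenvariables as a node at depth $i$ in a tree. At a goal $q_i(\vec a)$, the shape $D_i$ creates a child of $\vec a$ and moves to it. The shape $U_i$ returns to the parent. At depth $d$, the shape $K_j$ adds the hypothesis $C_j$ to the current node. Each of these shapes has one premise, and exactly one hypothesis of that shape fits the goal. At a goal $r_i(\vec a)$ the context no longer grows. There $W_i$ duplicates the goal, and $V_{i+1}$ moves to any existing child. At depth $d$, the shape $C_j$ is available iff it was added to the current node.

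Let $\mathcal B_{d+1}:=\{1,\dots,m\}$, and let $\mathcal B_i$ be the set of subsets of $\mathcal B_{i+1}$ with $\lfloor|\mathcal B_{i+1}|/2\rfloor$ elements. For $I\in\mathcal B_i$ with $i\le d$, define a word $\beta_I$ of unary shapes and a finite tree $\gamma_I$, using any fixed order on $I$.
\begin{itemize}
\item For $i=d$, the word $\beta_I$ lists $K_j$ for $j\in I$. The tree $\gamma_I$ joins the trees $C_j\tup{p_j}$, for $j\in I$, by binary nodes $W_d$.
\item For $i<d$, the word $\beta_I$ concatenates the words $D_i\,\beta_J\,U_{i+1}$ for $J\in I$. The tree $\gamma_I$ joins the trees $V_{i+1}\tup{\gamma_J}$, for $J\in I$, by binary nodes $W_i$.
\end{itemize}
Following $\beta_I$ from a newly created node (or from the root, if $i=0$) involves no choice. It builds one child for each $J\in I$, or adds one $C_j$ for each $j\in I$, and ends at the same node.

Suppose that $\vec a$ has been built in this way from $I\in\mathcal B_i$, and let $I'\in\mathcal B_i$. We claim that $\gamma_{I'}$ is the skeleton of a proof of $r_i(\vec a)$ iff $I'=I$. For $i=d$, it is such a skeleton iff $I'\subseteq I$. For $i<d$, it is one iff for each $J'\in I'$ the tree $\gamma_{J'}$ succeeds at some child of $\vec a$. By downward induction this again means $I'\subseteq I$. As $|I'|=|I|$, the claim follows.

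For $I,I'\in\mathcal B_0$, let $\tau_{I,I'}$ consist of the path $\beta_I$, then the shape $r_0\impl q_0$, then $\gamma_{I'}$. By the claim, $\tau_{I,I'}$ is the skeleton of a proof iff $I=I'$. Choose an accepting run on each $\tau_{I,I}$. If the runs for $I\neq I'$ had the same state at the roots of $\gamma_I$ and $\gamma_{I'}$, the automaton would accept $\tau_{I,I'}$. So there are at least $|\mathcal B_0|$ states. For $b\ge10$ we have
\[
\tfrac12\binom b{\lfloor b/2\rfloor}\ \ge\ \frac{2^b}{2(b+1)}\ \ge\ 2^{b/2}.
\]
Applying this $d+1$ times gives $|\mathcal B_0|/2\ge\exp_{d+1}(m/2)$. The remaining assertions follow from Proposition~\ref{prop:aut} and Theorem~\ref{thm:strat}.
\end{proof}

\section{Final remarks}\label{sec:final}

\textbf{Contribution.} The equivalence between coinductive and finitary representations of solution spaces extends to first-order intuitionistic logic, and core-finiteness is the exact condition for it in the calculus of Section~\ref{sec:finitary}. Two changes to the propositional construction are responsible. Decontraction keeps track of the goal, and the search is restarted from a core at every step. The first change is already needed for a small positive formula. The second makes the construction complete, in the sense that it succeeds whenever any term of the calculus does.

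\medskip
\textbf{Related work.} Forests, full solution spaces, decontraction and the typed fixed-point calculus originate in \cite{EMP}. The argument by uniqueness of fixed points in Lemma~\ref{lem:sat} follows that paper, and the questions of Corollary~\ref{cor:decide} are those studied for simple types in \cite{EMPinh,EMPfin}. The extension in \cite{EMPpol} is propositional. It allows a free choice of polarities, whereas we fix one polarization, so we cover its connectives but not its exact proof terms.

Mints \cite{Mints} proved that provability in the positive fragment is decidable. Dowek and Jiang reproved this for $\forall$ and $\impl$ using nested brackets \cite{DJ06}, and then described all finite proofs in that fragment \cite{DJ09}. Their expansion of a proof along a ``partial duplication'' already compares the target of each copied hypothesis with the goal. Definition~\ref{def:decontr} is its counterpart for forests and arbitrary morphisms. For finite proofs of positive $(\forall,\impl)$-formulas, the existence of a finite description is therefore due to them. What is added here is the representation of whole solution spaces, the other connectives and the flexible quantifiers, the necessary and sufficient condition, and the matching bounds.

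The complexity of provability in the Mints hierarchy is studied in \cite{SUZ,SUW}. In particular, \cite{SUZ} treats class (b) of Example~\ref{ex:classes} for $\forall$ and $\impl$, and proves undecidability once both kinds of quantifier are allowed. Theorem~\ref{thm:lower} concerns descriptions of all proofs and gives no lower bound for provability. The automata of \cite{SDB} recognize the inhabitants of simple types. Those of \cite{ZS} describe proof search in all of first-order logic by means of an unbounded store, and their emptiness problem is accordingly undecidable.

Several tools come from finite model theory and databases. Cores are classical \cite{HN}. Restarting from the core is the idea of the core chase of Deutsch, Nash and Remmel \cite{DNR}, which terminates exactly when a finite universal model exists; Theorem~\ref{thm:main} is an analogue for a branching and possibly cyclic search. The counting of types in Theorem~\ref{thm:strat} is the argument by which bounded tree-depth leaves finitely many cores \cite{NO}. The rank condition resembles weak acyclicity \cite{FKMP}.

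\medskip
\textbf{Future work.} The necessity of core-finiteness is a statement about our calculus, which has two limitations. Its sums are finite, so it cannot represent a choice among infinitely many terms. It also has no way to discard a hypothesis, so a sequent may fail to be core-finite because of hypotheses that no solution uses. Symbolic sums over terms and a weakening construct would enlarge the class of representable spaces. We do not know an exact criterion for either extension.

\end{document}
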